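# A SHARP RESIDUAL THRESHOLD AND A HALPERN-TYPE ALGORITHM FOR THE COMPOSITION OF A STRONGLY QUASI-NONEXPANSIVE AND A FIRMLY NONEXPANSIVE MAPPING WITHOUT COMMON FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T_1$ be an $\alpha$-strongly quasi-nonexpansive mapping and $T_2$ a firmly nonexpansive mapping on a real Hilbert space, and let $\delta$ be the distance between their nonempty fixed point sets. We ask how small the residual $\|x-T_1T_2x\|$ can be made, and show that the dimension-free worst-case answer is $\delta/(1+\alpha)$. For every tolerance above this threshold, a Halpern-type method with a moving anchor converges strongly and its residuals meet the tolerance asymptotically, even if $T_1$ is discontinuous. For every tolerance below the threshold, there is a Lipschitz example in infinite dimensions in which no point meets it. In finite dimensions, meeting such a tolerance takes, in the worst case, a number of evaluations exponential in the dimension. We also determine the exact minimax residual of deterministic methods in sufficiently high dimension, and the worst-case effect of the Lipschitz constant of $T_1$ up to an absolute factor.

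**Keywords** Strongly quasi-nonexpansive mapping, firmly nonexpansive mapping, minimal displacement, Halpern iteration, oracle complexity.

**MSC(2010)** 47H09, 47H10, 47J25, 68Q17.

## 1. Introduction

Let $H$ be a real Hilbert space, let $T_1:H\to H$ be $\alpha$-strongly quasi-nonexpansive and let $T_2:H\to H$ be firmly nonexpansive, with nonempty fixed point sets $F(T_1)$ and $F(T_2)$. Put $T=T_1\circ T_2$. Given $\varepsilon\ge0$, the approximate fixed point problem for $T$ asks for $x\in H$ with
$$\|x-Tx\|\le\varepsilon. \tag{1.1}$$
The left side of (1.1) is the *residual* of $x$, and its infimum $\mu(T)$ over $H$ is the *minimal displacement* of $T$.

If the two mappings have a common fixed point, then $T$ is strongly quasi-nonexpansive and $F(T)=F(T_1)\cap F(T_2)$; see [11], and [12] for a recent extension. Mebawondu, Jolaoso, Abass, Oyewole and Aremu [19] combined the fixed point problem for $T$ with a split system of variational inequalities. When the variational inequalities are trivial, their recursion becomes
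$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\eta_nTw_n,\end{cases}\tag{1.2}$$
where $\alpha_n,\beta_n,\eta_n\in(0,1)$ have sum one, $\alpha_n\to0$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. (We omit their stopping test, and also their requirement $\eta_n\le\beta_n\le\alpha_n$, which is incompatible with $\alpha_n\to0$.)

**Remark 1.1.** The problem in [19] is posed without a common fixed point of $T_1$ and $T_2$, although the proof of [19, Lemma 4.1] uses one. The mappings $T_1x=(x-5)/2$ and $T_2x=x/2$ of [19, Example 5.1] have none. This suggests the following question. *If the factors have no common fixed point, for which $\varepsilon$ does (1.1) have a solution, and for which $\varepsilon$ can one be found efficiently?*

For nonexpansive factors, the existence question has been studied in depth. Bauschke [3] proved that every composition of finitely many metric projections has minimal displacement zero. This was extended in [4] to firmly nonexpansive mappings with minimal displacement zero. Bauschke and Moursi [5, 6] then showed that minimal displacement is subadditive under composition of firmly nonexpansive, and more generally averaged, mappings. Rates were obtained by Kohlenbach [17] and Sipoş [24].

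In another direction, Goebel [14] showed that an $L$-Lipschitz self-mapping of a bounded convex set, with $L\ge 1$, has minimal displacement at most $1-1/L$ times the diameter. Lin and Sternfeld [18] proved that positive minimal displacement occurs on every noncompact closed convex subset of a Banach space. Diakonikolas [13] studied Halpern's iteration [15] for such mappings, and Bravo, Cominetti and Lee [8] showed that it attains Goebel's bound asymptotically.

**Remark 1.2.** The results of [3–6, 17, 24] need every factor to be nonexpansive, while the displacement bounds of [8, 13, 14] depend on a Lipschitz constant and on a bounded domain or orbit. In (1.1) the mapping $T_1$ may be discontinuous, and no bounded invariant set is given. To our knowledge, the minimal displacement has not been determined in this setting.

**Remark 1.3.** Put
$$\delta=\operatorname{dist}(F(T_1),F(T_2)),\qquad \rho=\frac{\delta}{1+\alpha}.$$
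Our results show that $\rho$ answers both parts of the question.

1. We always have $\mu(T)\le\rho$. In infinite dimensions, the supremum of $\mu(T)$ over all pairs with given $\alpha$, $\delta$ and with $L$-Lipschitz $T_1$, $L>1$, lies between
$$\rho\sqrt{\frac{\Lambda}{\Lambda+C}}\quad\text{and}\quad\rho\sqrt{\frac{\Lambda}{\Lambda+2}},\qquad \Lambda=(1+\alpha)(L-1),$$
where $C$ is an absolute constant. Thus the bound $\rho$ is sharp, and the worst case grows like $\sqrt{L-1}$ near $L=1$. In finite dimensions, continuity of $T_1$ is enough for $\mu(T)=0$ (Theorems 4.1 and 5.1).
2. For $\varepsilon>\rho$, Algorithm 3.1 converges strongly, and its residuals are asymptotically at most $\varepsilon$, with dimension-free estimates (Theorem 4.2).
3. For $\varepsilon<\rho$, every randomized method needs, in the worst case, a number of evaluations of $T_1$ exponential in the dimension. This holds even when $T_1$ is Lipschitz and $F(T)\neq\emptyset$ (Theorem 5.1).
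4. In dimension at least $N+1$, we compute the exact minimax residual of deterministic methods that know $T_2$ and evaluate $T_1$ at most $N-1$ times (Theorem 5.2). For a single nonexpansive mapping, the corresponding problem was solved by Park and Ryu [21].
5. If $\eta_n\to\eta\in(0,1)$, the worst-case lower limit of the residuals of (1.2) is exactly
$$\Delta(\eta)=\frac{\delta}{\sqrt{1+2\alpha-\eta(1+\alpha)}}$$
(Theorems 4.3 and 5.4). For $\delta>0$, this exceeds $\rho$ by a factor greater than $(1+\alpha)/\sqrt{1+2\alpha}$.

Section 2 collects the tools, and Section 3 states the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes the paper.

## 2. Preliminaries

We write $s^+=\max\{s,0\}$, and $P_{\mathbb B}$ for the metric projection onto the closed unit ball. Throughout, $\alpha>0$ and
$$\kappa=\frac{1+\alpha}{2},\qquad t=\frac{\alpha}{1+\alpha},\qquad\text{so that}\quad 1-t=\frac1{2\kappa}.$$
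Convexity of the squared norm gives, for $0<\lambda<1$,
$$\|x+y\|^2\le\frac{\|x\|^2}{\lambda}+\frac{\|y\|^2}{1-\lambda}.\tag{2.1}$$

**Definition 2.1.** A mapping $S:H\to H$ is called

(a) firmly nonexpansive if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$ for all $x,y\in H$;

(b) $\alpha$-strongly quasi-nonexpansive if $F(S)\ne\emptyset$ and
$$\|Sy-a\|^2\le\|y-a\|^2-\alpha\|y-Sy\|^2\quad\forall\,y\in H,\ a\in F(S).$$

Expanding the squares shows that the inequality in (b) is equivalent to each of
$$\langle y-Sy,y-a\rangle\ge\kappa\|y-Sy\|^2,\tag{2.2}$$
$$\|Sy-ty-(1-t)a\|\le(1-t)\|y-a\|.\tag{2.3}$$
A firmly nonexpansive mapping is nonexpansive and satisfies
$$\langle x-Sx,Sx-b\rangle\ge0\quad\forall\,x\in H,\ b\in F(S).\tag{2.4}$$

The first lemma describes Browder's approximants [9].

**Lemma 2.1.** *Let $T_2$ be nonexpansive and put $U=I+\alpha(I-T_2)$. Then $U$ is a bijection of $H$, the inverse $U^{-1}$ is nonexpansive, and*
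$$Ux=u\iff x=(1-t)u+tT_2x.$$

**Proof.** The equivalence is a rearrangement, and the contraction principle gives a unique solution $x$ for each $u$. Two solutions satisfy $\|x-x'\|\le(1-t)\|u-u'\|+t\|x-x'\|$. □

We also use a standard form of Brouwer's theorem and a standard estimate for spherical caps.

**Lemma 2.2.** *If $g:\mathbb R^d\to\mathbb R^d$ is continuous and $\langle g(u),u-a\rangle\ge0$ on a sphere centred at $a$, then $g$ has a zero in the corresponding closed ball.*

**Lemma 2.3** ([2]). *If $\xi$ is uniformly distributed on the unit sphere of $\mathbb R^d$, $\|z\|\le1$ and $0<\tau<1$, then $\mathbb P(|\langle z,\xi\rangle|>\tau)\le2e^{-d\tau^2/2}$.*

## 3. Proposed Algorithm

We work under the following hypotheses.

**Assumption A.**

1. $T_1:H\to H$ is $\alpha$-strongly quasi-nonexpansive.
2. $T_2:H\to H$ is firmly nonexpansive and $F(T_2)\ne\emptyset$.

We keep the notation $T$, $U$, $\delta$ and $\rho$ introduced above. For $a\in F(T_1)$ we put
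$$\rho_a=\frac{\operatorname{dist}(a,F(T_2))}{1+\alpha},\qquad\text{so that}\quad\rho=\inf_{a\in F(T_1)}\rho_a .$$

**Algorithm 3.1.**

**Initialization:** Choose a tolerance $\varepsilon>0$ and $x_1\in H$. Set $u_1=Ux_1$ and $n=1$.

**Step 1.** Compute
$$y_n=T_2x_n,\qquad r_n=x_n-T_1y_n .$$

**Step 2.** Move the anchor to $u_{n+1}=u_n-\lambda_nr_n$, where
$$\lambda_n=\begin{cases}\dfrac14\Big(1-\dfrac{\varepsilon^2}{\|r_n\|^2}\Big),&\text{if }\|r_n\|>\varepsilon,\\[2mm]0,&\text{otherwise.}\end{cases}$$

**Step 3.** Compute
$$x_{n+1}=\frac{1}{1+\alpha}u_{n+1}+\frac{\alpha}{1+\alpha}y_n .$$
Increase $n$ by one and return to Step 1.

**Remark 3.1.** Each iteration evaluates each mapping once. Step 3 is a Halpern step for $T_2$ alone, with a constant weight, and $T_1$ acts only through the anchor. The reason is (2.3): the point $T_1T_2x$ lies in a ball centred at $(1-t)a+tT_2x$, and $x=U^{-1}a$ coincides with that centre. The anchor $u_n$ stands in for the unknown $a$. The rule for $\lambda_n$ is of Polyak's type [22]. Moving anchors have been used for a different purpose in [1].

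## 4. Convergence Analysis

Assumption A holds throughout this section. The analysis rests on the next inequality, which pairs the residual with $Ux-a$ rather than with $x-a$.

**Lemma 4.1.** *For all $x\in H$ and $a\in F(T_1)$,*
$$\langle x-Tx,\,Ux-a\rangle\ge\kappa\big(\|x-Tx\|^2-\rho_a^2\big).\tag{4.1}$$

**Proof.** Put $y=T_2x$, $m=x-y$, $q=y-T_1y$ and $r=m+q=x-Tx$. Then $Ux=y+2\kappa m$, and (2.2) gives
$$\langle q,Ux-a\rangle\ge\kappa\|q\|^2+2\kappa\langle q,m\rangle=\kappa(\|r\|^2-\|m\|^2).\tag{4.2}$$
By (2.4), $\langle m,y-a\rangle\ge-\|m\|\|a-b\|$ for every $b\in F(T_2)$. Optimizing over $b$, we obtain
$$\langle m,Ux-a\rangle\ge2\kappa\|m\|^2-2\kappa\rho_a\|m\|\ge\kappa(\|m\|^2-\rho_a^2).\tag{4.3}$$
The sum of (4.2) and (4.3) is (4.1). □

Without the change of variable $U$, one has the following estimate.

**Lemma 4.2.** *Let $a\in F(T_1)$, $b\in F(T_2)$ and $z=(1-t)a+tb$. For all $x\in H$,*
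$$2\langle x-Tx,x-z\rangle\ge(1+t)\|x-Tx\|^2-(1-t)\|a-b\|^2 .$$

**Proof.** Keep the notation of the preceding proof and put $g=(1-t)(a-b)$, so that $z=b+g=a-\alpha g$. By (2.4) and (2.2),
$$\langle m,x-z\rangle\ge\|m\|^2-\langle m,g\rangle,\qquad\langle q,x-z\rangle\ge\langle q,m\rangle+\kappa\|q\|^2+\alpha\langle q,g\rangle .$$
Add these inequalities and use $\|m\|^2+\alpha\|q\|^2=t\|r\|^2+(1-t)\|m-\alpha q\|^2$. This gives
$$2\langle r,x-z\rangle\ge(1+t)\|r\|^2+(1-t)\big(\|m-\alpha q\|^2-2\langle m-\alpha q,a-b\rangle\big).$$
The last bracket is at least $-\|a-b\|^2$. □

We first bound the minimal displacement.

**Theorem 4.1.** *Under Assumption A, the following hold.*

*(i) $\mu(T)\le\rho$.*

*(ii) If $T_1$ is $L$-Lipschitz, $L\ge1$, and $\Lambda=(1+\alpha)(L-1)$, then $\mu(T)\le\rho\sqrt{\Lambda/(\Lambda+2)}$.*

*(iii) If $\dim H<\infty$ and $T_1$ is continuous, then $\mu(T)=0$.*

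**Proof.** Fix $a\in F(T_1)$. By (4.1), the point $U^{-1}a$ has residual at most $\rho_a$. This proves (i).

For $\lambda>0$, consider the equation
$$x-Tx+\lambda(Ux-a)=0.\tag{4.4}$$
By (4.1), any solution satisfies
$$\|x-Tx\|^2\le\rho_a^2\,\frac{\kappa\lambda}{1+\kappa\lambda}.\tag{4.5}$$
Equation (4.4) can be written as
$$x=\frac{Tx+\lambda\alpha T_2x+\lambda a}{1+\lambda+\lambda\alpha}.$$
In case (ii), the right side is a contraction whenever $\lambda>L-1$, as in Goebel's argument [14]. Let $\lambda\downarrow L-1$ in (4.5) and take the infimum over $a$.

In case (iii), the mapping $g(u)=(I-T)U^{-1}u+\lambda(u-a)$ is continuous, and (4.1) gives
$$\langle g(u),u-a\rangle\ge\lambda\|u-a\|^2-\kappa\rho_a^2 .$$
By Lemma 2.2, equation (4.4) has a solution for every $\lambda>0$. Let $\lambda\downarrow0$ in (4.5). □

The next theorem is the strong convergence result.

**Theorem 4.2.** *Let Assumption A hold, let $\varepsilon>\rho$, and let $\{x_n\}$ be generated by Algorithm 3.1. For every $a\in F(T_1)$ with $\rho_a<\varepsilon$,*
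$$\sum_{n=1}^\infty\big((\|x_n-Tx_n\|-\varepsilon)^+\big)^2\le\frac{8\|u_1-a\|^2}{1+\alpha},\qquad\sum_{n=1}^\infty\|x_{n+1}-x_n\|\le\frac{\|u_1-a\|^2}{(1+\alpha)(\varepsilon-\rho_a)}.\tag{4.6}$$
*Hence $\{x_n\}$ converges strongly to a point $x^*$, and $\limsup_n\|x_n-Tx_n\|\le\varepsilon$. If $T_1$ is continuous, then $x^*$ solves (1.1).*

**Proof.** Put $e_n=Ux_n-u_n$ and $g_n=e_n+\lambda_nr_n$, and note that $e_1=0$. Since $Ux_n=(1+\alpha)x_n-\alpha y_n$, Steps 2 and 3 give
$$x_{n+1}-x_n=-(1-t)g_n,\qquad e_{n+1}=\alpha(y_n-y_{n+1}).$$
As $T_2$ is nonexpansive, it follows that
$$\|e_{n+1}\|\le t\|g_n\|.\tag{4.7}$$
Expanding the square in Step 2, we have
$$\|u_{n+1}-a\|^2=\|u_n-a\|^2-2\lambda_n\langle r_n,Ux_n-a\rangle+\|g_n\|^2-\|e_n\|^2 .$$
Let $W_n=\|u_n-a\|^2+\|e_n\|^2/t$. Using (4.1), (4.7) and then (2.1), we get
$$\begin{aligned}W_{n+1}&\le\|u_n-a\|^2-(1+\alpha)\lambda_n(\|r_n\|^2-\rho_a^2)+(1+t)\|g_n\|^2-\|e_n\|^2\\&\le W_n-(1+\alpha)\lambda_n(\|r_n\|^2-\rho_a^2)+\frac{1+t}{1-t}\lambda_n^2\|r_n\|^2 .\end{aligned}$$
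Since $(1+t)/(1-t)\le2(1+\alpha)$, this yields
$$W_n-W_{n+1}\ge(1+\alpha)\lambda_n\big[(1-2\lambda_n)\|r_n\|^2-\rho_a^2\big].$$

If $\lambda_n>0$, then $\|r_n\|>\varepsilon>\rho_a$ and the bracket equals $\frac12(\|r_n\|^2+\varepsilon^2)-\rho_a^2$. This is at least $\frac12(\|r_n\|^2-\varepsilon^2)$, and also at least $(\varepsilon-\rho_a)\|r_n\|$. Therefore, for every $n$,
$$\frac{W_n-W_{n+1}}{1+\alpha}\ge\max\Big\{\frac18\big((\|r_n\|-\varepsilon)^+\big)^2,\ (\varepsilon-\rho_a)\lambda_n\|r_n\|\Big\}.\tag{4.8}$$
Summing (4.8) gives the first estimate in (4.6).

By (4.7), $\|g_n\|\le t\|g_{n-1}\|+\lambda_n\|r_n\|$, where $g_0=0$. Consequently
$$\sum_n\|x_{n+1}-x_n\|=(1-t)\sum_n\|g_n\|\le\sum_n\lambda_n\|r_n\|,$$
and (4.8) gives the second estimate. The remaining assertions follow from (4.6). □

For comparison, we estimate the residuals of (1.2).

**Theorem 4.3.** *Let Assumption A hold, and let $\{w_n\}$ be generated by (1.2), under the conditions stated there, with $\eta_n\to\eta\in(0,1)$. Then $\liminf_n\|w_n-Tw_n\|\le\Delta(\eta)$.*

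**Proof.** Let $a,b,z$ be as in Lemma 4.2. Put
$$r_n=w_n-Tw_n,\qquad\bar\eta_n=\frac{\eta_n}{1-\alpha_n},\qquad u_n'=u+\frac{\beta_n}{\alpha_n}(x_n-w_n).$$
Then $u_n'\to u$ and $x_{n+1}=\alpha_nu_n'+(1-\alpha_n)(w_n-\bar\eta_nr_n)$. By (2.1),
$$(1-\alpha_n)\|w_n-z\|^2\le\|x_n-z\|^2+\frac{\|w_n-x_n\|^2}{\alpha_n}=\|x_n-z\|^2+o(1).$$
Convexity and Lemma 4.2 now give
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\eta_n\big[(1+t-\bar\eta_n)\|r_n\|^2-(1-t)\|a-b\|^2\big]+o(1).$$
The bracket cannot have a positive lower limit, since $\|x_n-z\|^2\ge0$. Hence
$$\liminf_n\|r_n\|^2\le\frac{(1-t)\|a-b\|^2}{1+t-\eta}=\frac{\|a-b\|^2}{1+2\alpha-\eta(1+\alpha)}.$$
Take the infimum over $a$ and $b$. □

**Remark 4.1.** The estimates (4.6) need no continuity of $T_1$, no demiclosedness and no fixed point of $T$. They show that the residual exceeds $\varepsilon+\epsilon$ for at most $8\|u_1-a\|^2/((1+\alpha)\epsilon^2)$ indices, for every $\epsilon>0$ and in every dimension.

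## 5. Extremal Examples

We now show that the levels $\rho$ and $\Delta(\eta)$ cannot be lowered. The first lemma is a partial converse of Lemma 4.1. It turns a bounded Lipschitz vector field satisfying an inequality of the form (4.1) into a strongly quasi-nonexpansive mapping, at the cost of one extra dimension.

**Lemma 5.1.** *Let $V$ be a real Hilbert space, let $\delta,s,\nu>0$ and put $\rho=\delta/(1+\alpha)$. Let $f:V\to V$ be $\nu$-Lipschitz, with $\|f(v)\|\le s$ and*
$$\langle f(v),v\rangle\ge\kappa(\|f(v)\|^2-\rho^2)\quad\forall\,v\in V.\tag{5.1}$$
*Then there is an $\alpha$-strongly quasi-nonexpansive mapping $T_1$ on $V\times\mathbb R$ with*
$$F(T_1)=\{0\},\qquad T_1(v,\delta)=(v-f(v),t\delta),$$
*and with Lipschitz constant at most $1+\nu+8(1+\alpha)s^2/\delta^2$. The value $T_1(v,h)$ depends on $f$ only through $f(v)$.*

**Proof.** Put $\phi(h)=\min\{1,h^2/\delta^2\}$ and $f_0=\min\{1/\kappa,s,\nu\}P_{\mathbb B}$. Define
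$$g(v,h)=\phi(h)f(v)+(1-\phi(h))f_0(v),\qquad T_1(v,h)=(v-g(v,h),\,th).$$
A fixed point has $h=0$ and $f_0(v)=0$, so $F(T_1)=\{0\}$.

We have $\kappa\|f_0(v)\|^2\le\langle f_0(v),v\rangle$. Hence (5.1) and convexity give
$$\kappa\|g\|^2-\langle g,v\rangle\le\phi(h)\kappa\rho^2\le\frac{h^2}{4\kappa}.$$
Since $(I-T_1)(v,h)=(g,h/(2\kappa))$, this is (2.2) with $a=0$.

The mapping $g$ is $\nu$-Lipschitz in $v$ and $(4s/\delta)$-Lipschitz in $h$. Put $X=\|v-v'\|$, $Y=|h-h'|$ and $M=(1+\nu)^2+16s^2/(\delta^2(1-t^2))$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\|T_1(v,h)-T_1(v',h')\|^2&\le\big((1+\nu)X+4sY/\delta\big)^2+t^2Y^2\\&\le M\big(X^2+(1-t^2)Y^2\big)+t^2Y^2\le M(X^2+Y^2).\end{aligned}$$
Finally, $1-t^2\ge1/(1+\alpha)$ gives $\sqrt M\le1+\nu+8(1+\alpha)s^2/\delta^2$. □

The next two lemmas supply vector fields whose zeros are absent or hard to find. Their substance is known. The cone over an infinite path comes from Lin and Sternfeld [18] (see also [7]), hidden paths from [16, 23], and the argument with random directions from lower bounds such as [10]. We prove the precise form that we need.

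Sequences are indexed by $i\ge0$. Let $\Sigma$ be the set of nonnegative sequences whose support is contained in two consecutive indices.

**Lemma 5.2.** *There are absolute constants $K_0\ge1$ and $\tau\in(0,1)$ and a mapping $p:\ell_\infty\to\Sigma$ such that, for all $c,c'\in\ell_\infty$:*

*(a) $\|p(c)\|_1\le1$ and $\|p(c)-p(c')\|_1\le K_0\|c-c'\|_\infty$;*

*(b) $\|p(c)-c\|_\infty\ge2\tau$;*

*(c) if $k\ge0$ and $c_i\le\tau$ for all $i>k$, then $p(c)=p(c_0,\dots,c_k,0,0,\dots)$, and this sequence is supported in $\{0,\dots,k+2\}$.*

**Proof.** Define
$$Q(c)_i=\Big(c_i-\sup_{|j-i|\ge2}c_j^+\Big)^+ .$$
Two positive entries of $Q(c)$ with $|i-j|\ge2$ would give $c_i>c_j>c_i$. So $Q$ maps $\ell_\infty$ into $\Sigma$, and it is the identity on $\Sigma$. Moreover, $Q(c)=Q(c^+)\le c^+$ and $\|Qc-Qc'\|_1\le8\|c-c'\|_\infty$.

For $s\ge0$ put $\gamma(s)_i=(1-|s-i|)^+$. Each $c\in\Sigma$ has the form $r\gamma(s)$, where $r=\|c\|_1$ and $s$ is unique if $r>0$. We have
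$$\min\{1,|s-s'|\}\le\|\gamma(s)-\gamma(s')\|_1\le2\min\{1,|s-s'|\}.\tag{5.2}$$
The upper bound is immediate, and so is the lower bound when the supports are disjoint. Otherwise both supports lie in some $\{i-1,i,i+1\}$, and the lower bound follows from $s-s'=\sum_j(j-i)(\gamma(s)_j-\gamma(s')_j)$.

Let $\chi(r)=\min\{1,2r\}$. Let $\sigma(r)$ equal $-2$ for $r\le\frac12$, equal $2$ for $r\ge\frac34$, and be affine in between. Define $S:\Sigma\to\Sigma$ by
$$S(r\gamma(s))=Q\Big((1-\chi(r))\gamma(0)+\chi(r)\,\gamma\big((s+\sigma(r))^+\big)\Big).$$
Then $\|Sc\|_1\le1$. If $D=\|r\gamma(s)-r'\gamma(s')\|_1$, then $|r-r'|\le D$, and (5.2) gives $r\min\{1,|s-s'|\}\le2D$. The corresponding arguments of $Q$ therefore differ in $\ell_1$ by at most
$$2|\chi(r)-\chi(r')|+2\chi(r)\big(\min\{1,|s-s'|\}+16|r-r'|\big)\le44D .$$
Thus $S$ is Lipschitz.

We claim that $\|Sc-c\|_1\ge\frac14$ for every $c=r\gamma(s)$. There are three cases.

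- If $r\ge\frac34$, then $Sc=\gamma(s+2)$, whose support is disjoint from that of $c$.
- If $\frac12\le r\le\frac34$, or if $r\le\frac12$ and $s\le2$, then $\|Sc\|_1=1$ and $\|c\|_1\le\frac34$.
- If $r\le\frac12$ and $s>2$, then $Sc$ is supported in $\{i<s-1\}$ and $c$ in $\{i>s-1\}$. Also $(Sc)_0\ge(1-4r)^+$, so the distance is at least $r+(1-4r)^+\ge\frac14$.

Let $K_0\ge1$ be a Lipschitz constant of $p_0=S\circ Q:\ell_\infty\to\ell_1$. Since $p_0(c)\in\Sigma$, the claim gives
$$\tfrac14\le\|p_0(p_0(c))-p_0(c)\|_1\le K_0\|p_0(c)-c\|_\infty\quad\forall\,c\in\ell_\infty .$$
Set $\tau=1/(12K_0)$ and $p(c)=p_0\big((c_i-\tau)_i\big)$. Then (a) and (b) hold. For (c), note that $p(c)$ depends only on $((c_i-\tau)^+)_i$, that $Q$ does not enlarge supports, and that $\sigma\le2$. □

Put $K=3(1+K_0)/\tau$. We call $\Phi:V\to V$ *admissible* if it is $K$-Lipschitz and
$$\|\Phi(v)\|\le1,\qquad\langle\Phi(v),v\rangle\ge\|v\|-1\quad\forall\,v\in V.\tag{5.3}$$

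**Lemma 5.3.** *(i) If $\dim V=\infty$, there is an admissible $\Phi$ with $\|\Phi(v)\|=1$ for all $v$.*

*(ii) For all $d,N\ge1$ there is a random admissible $\Phi$ on $\mathbb R^d$ with the following property. For any adaptive randomized procedure that evaluates $\Phi$ at $N$ points, the probability that $\|\Phi\|<1$ at one of them is at most $10N^2e^{-d\tau^2/2}$.*

**Proof.** Given vectors $\xi_i\in V$ of norm at most one, define
$$c(v)=(\langle P_{\mathbb B}v,\xi_i\rangle)_i,\qquad G(v)=\sum_ip(c(v))_i\,\xi_i,\qquad\Phi(v)=P_{\mathbb B}\Big(\frac{3v-G(3v)}{\tau}\Big).$$
By Lemma 5.2(a), $G$ is $K_0$-Lipschitz and $\|G\|\le1$. With $w=3v-G(3v)$, we have
$$3\langle\Phi(v),v\rangle\ge\langle\Phi(v),w\rangle-1\ge\|w\|-\tau-1\ge3\|v\|-3 .$$
So $\Phi$ is admissible, and $\|\Phi(v)\|=1$ whenever $\|w\|\ge\tau$.

Suppose that $|\langle\xi_i,\xi_j\rangle|\le\tau$ for $i\ne j$, and that $\|\xi_i\|=1$ for all $i$ in the support of $p(c(v))$. Then $\|c(G(v))-p(c(v))\|_\infty\le\tau$, and Lemma 5.2(b) gives
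$$\|v-G(v)\|\ge\|c(v)-c(G(v))\|_\infty\ge\tau.\tag{5.4}$$
Taking an orthonormal sequence $\{\xi_i\}$ proves (i).

For (ii), take $\xi_0,\dots,\xi_{2N}$ independent and uniform on the unit sphere, and $\xi_i=0$ for $i>2N$. After conditioning on the random choices of the procedure, it suffices to consider a deterministic procedure that evaluates $G$ at $v_1,\dots,v_N$, and to verify (5.4) at these points.

Consider a modified run in which the $k$th answer is computed after replacing the entries of $c(v_k)$ of index greater than $2k-2$ by zero. By Lemma 5.2(c), this answer depends only on $v_k$ and $\xi_0,\dots,\xi_{2k}$. By induction, $v_k$ depends only on $\xi_0,\dots,\xi_{2k-2}$. Now consider the inequalities
$$|\langle\xi_i,\xi_j\rangle|\le\tau\quad(i<j\le2N),\qquad|\langle P_{\mathbb B}v_k,\xi_i\rangle|\le\tau\quad(2k-2<i\le2N).$$
There are at most $5N^2$ of them. By Lemma 2.3, they all hold outside an event of probability at most $10N^2e^{-d\tau^2/2}$. When they hold, Lemma 5.2(c) shows that the modified run is the true run and that each $p(c(v_k))$ is supported in $\{0,\dots,2N\}$. Hence (5.4) holds at every $v_k$. □

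We can now show that $\rho$ is a threshold both for existence and for computation.

**Theorem 5.1.** *There are absolute constants $C,c_*>0$ with the following property. Let $\alpha,\delta>0$ and $L>1$, and put*
$$\Lambda=(1+\alpha)(L-1),\qquad s=\frac{\delta}{1+\alpha}\sqrt{\frac{\Lambda}{\Lambda+C}} .$$
*Let $T_2$ be the projection of $H=V\times\mathbb R$ onto $V\times\{\delta\}$. Let $\mathcal T$ be the class of $L$-Lipschitz, $\alpha$-strongly quasi-nonexpansive mappings $T_1$ on $H$ with $F(T_1)=\{0\}$.*

*(i) If $\dim V=\infty$, then $\mu(T_1\circ T_2)\ge s$ for some $T_1\in\mathcal T$.*

*(ii) Let $V=\mathbb R^d$. For every randomized method that evaluates $T_1$ at most $N-1$ times and returns a point $x$, there is $T_1\in\mathcal T$ such that $F(T_1\circ T_2)\ne\emptyset$ but*
$$\mathbb P\big(\|x-T_1T_2x\|<s\big)\le10N^2e^{-c_*d}.$$

**Proof.** Take $C=2K+8$ and $c_*=\tau^2/2$. For admissible $\Phi$, put
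$$\ell=\frac{\kappa(\rho^2-s^2)}{s},\qquad f(v)=s\,\Phi(v/\ell).$$
By (5.3), $\|f\|\le s$ and $\langle f(v),v\rangle\ge-s\ell=\kappa(s^2-\rho^2)$, so (5.1) holds. The mapping $f$ is $\nu$-Lipschitz with $\nu=Ks/\ell$. Since $s^2/(\rho^2-s^2)=\Lambda/C$,
$$\nu+\frac{8(1+\alpha)s^2}{\delta^2}\le\frac{(2K+8)\Lambda}{C(1+\alpha)}=L-1 .$$
Lemma 5.1 therefore gives $T_1\in\mathcal T$ with
$$x-Tx=(s\,\Phi(v/\ell),\,h-t\delta)\qquad\text{for }x=(v,h).$$
Now (i) follows from Lemma 5.3(i).

If $V=\mathbb R^d$, then $\Phi$ has a zero by (5.3) and Lemma 2.2, so $F(T)\ne\emptyset$. Each evaluation of $T_1$ can be simulated by one evaluation of $\Phi$, and one more determines the residual of the output. Lemma 5.3(ii) gives the stated bound on average over $\Phi$, and hence for at least one $\Phi$. □

**Remark 5.1.** If $\varepsilon<\rho$, then $s>\varepsilon$ for a large $L$ that does not depend on the dimension. Solving (1.1) on $\mathcal T$ with probability $\frac12$ then requires $N\ge e^{c_*d/2}/\sqrt{20}$. If $\varepsilon>\rho$, run Algorithm 3.1 from $x_1=(0,\delta)$ with tolerance $(\varepsilon+\rho)/2$. By Remark 4.1, it solves (1.1) on the same class within $1+32\delta^2/((1+\alpha)(\varepsilon-\rho)^2)$ iterations.

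The speed at which the threshold can be approached is given exactly by the next result.

**Theorem 5.2.** *Let $\alpha,R>0$, $D\ge0$, $N\ge1$ and $\dim H\ge N+1$. Consider the pairs satisfying Assumption A for which some $a\in F(T_1)$ has $\|a\|\le R$ and $\operatorname{dist}(a,F(T_2))\le D$. Consider deterministic methods that know $\alpha,R,D$ and the whole mapping $T_2$, evaluate $T_1$ at most $N-1$ times, and return a point. The smallest worst-case residual of such a method is*
$$\varepsilon_N=\frac1{1+\alpha}\left(\frac R{\sqrt N}+\sqrt{D^2+\frac{R^2}N}\right).$$
*The value is the same if $T_1$ is required to be Lipschitz, with no prescribed constant.*

**Proof.** Put $\omega=R/\sqrt N$. Then $\varepsilon_N$ is the positive root of $\kappa s^2-\omega s-D^2/(4\kappa)=0$.

*Upper bound.* Set $u_1=0$, $x_n=U^{-1}u_n$ and $r_n=x_n-Tx_n$. For $n<N$, return $x_n$ if $\|r_n\|\le\varepsilon_N$, and otherwise put $u_{n+1}=u_n-\omega r_n/\|r_n\|$. If $n=N$ is reached, return $x_N$ without evaluating $T_1$.

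Suppose that $\|r_n\|>\varepsilon_N$ for all $n\le N$, and define $u_{N+1}$ by the same formula. By (4.1),
$$\langle r_n,u_n-a\rangle\ge\kappa\|r_n\|^2-\frac{D^2}{4\kappa}>\omega\|r_n\| .$$
Thus $\|u_{n+1}-a\|^2<\|u_n-a\|^2-\omega^2$. This gives $\|u_{N+1}-a\|^2<R^2-N\omega^2=0$, a contradiction.

*Lower bound.* We use a resisting oracle in the manner of [20]. Write $H=V\times\mathbb R$, and let $T_2$ be the projection onto $V\times\{D\}$. If $x$ is the output, count $T_2x$ as a last query. Let $y_j=(v_j,h_j)$, $1\le j\le k\le N$, be the distinct queries.

When $y_j$ is first asked, choose a unit vector $\xi_j\in V$ orthogonal to $\xi_1,\dots,\xi_{j-1}$, with $\langle\xi_j,v_j\rangle\ge0$. Give the answer $z_j=(v_j-s_j\xi_j,\,th_j)$, where $s_j$ is the positive root of $\kappa s^2-\omega s-h_j^2/(4\kappa)=0$. At the end, put $a=(-\omega\sum_j\xi_j,\,0)$. Then $\|a\|\le R$, $\operatorname{dist}(a,F(T_2))=D$, and
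$$\langle y_j-z_j,y_j-a\rangle\ge\omega s_j+\frac{h_j^2}{2\kappa}=\kappa\|y_j-z_j\|^2>0 .$$
By the equivalence of (2.2) and (2.3), there are vectors $\zeta_j$ with $\|\zeta_j\|\le1$ and
$$z_j=ty_j+(1-t)\big(a+\|y_j-a\|\zeta_j\big).$$
Choose $\epsilon>0$ so that the balls of radius $\epsilon$ about the points $y_j$ are disjoint, and define
$$\zeta(y)=\sum_j\Big(1-\frac{\|y-y_j\|}{\epsilon}\Big)^+\zeta_j,\qquad T_1y=ty+(1-t)\big(a+\|y-a\|\zeta(y)\big).$$
This mapping is Lipschitz, satisfies (2.3) and reproduces all the answers. No $y_j$ is fixed, and $\|\zeta(y)\|<1$ elsewhere, so $F(T_1)=\{a\}$. Finally, $T_2x=y_j$ for some $j$ with $h_j=D$, and hence $\|x-Tx\|\ge s_j=\varepsilon_N$. □

Positive displacement is not special to projections. For a large class of prescribed second factors, the worst case can be computed individually.

**Theorem 5.3.** *Let $\dim H=\infty$. Let $T_2$ be nonexpansive, and suppose that $J\circ T_2=I$ for some Lipschitz mapping $J:H\to H$. Let $a\in H$ and $x_a=U^{-1}a$. The supremum of $\mu(T_1\circ T_2)$ over all Lipschitz, $\alpha$-strongly quasi-nonexpansive $T_1$ with $F(T_1)=\{a\}$ equals $\|x_a-T_2x_a\|$.*

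**Proof.** Put $M=\|x_a-T_2x_a\|=(1-t)\|T_2x_a-a\|$. By (2.3), the residual of $x_a$ is at most $M$.

For the converse, let $0<\sigma<1$ and $\ell>0$, and take $\Phi$ on $H$ from Lemma 5.3(i). Define
$$\beta(y)=\min\{M,(1-t)\|y-a\|\},\qquad w(y)=Jy-ty-(1-t)a,$$
$$T_1y=ty+(1-t)a-\sigma\beta(y)\,\Phi(w(y)/\ell).$$
Then $T_1$ is Lipschitz and satisfies (2.3). Since $\sigma<1$, we have $F(T_1)=\{a\}$.

For $y=T_2x$ we have $w(y)=(x-x_a)-t(y-T_2x_a)$, and so
$$\|w(y)\|\ge(1-t)\|y-T_2x_a\|\ge M-\beta(y).$$
Also $x-Tx=w(y)+\sigma\beta(y)\Phi(w(y)/\ell)$. Taking the inner product with the unit vector $\Phi(w(y)/\ell)$ and using (5.3), we obtain
$$\|x-Tx\|\ge\|w(y)\|-\ell+\sigma\beta(y)\ge\sigma M-\ell .$$
Let $\sigma\uparrow1$ and $\ell\downarrow0$. □

**Example 5.1.** For the mapping $T_2x=x/2$ on $L_2([0,1])$, used in [19, Example 5.3], the supremum in Theorem 5.3 is $\|a\|/(2+\alpha)$. It is positive whenever $a$ is not a common fixed point.

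Finally, we show that Theorem 4.3 is sharp, even when the composition has a unique fixed point.

**Theorem 5.4.** *Let $\alpha,\delta>0$, $\eta\in(0,1)$ and $s<\Delta(\eta)$. There is a pair on $\mathbb R^3$ satisfying Assumption A, with fixed point sets at distance $\delta$, such that $T_1$ is Lipschitz, $T_2$ is affine, $F(T)$ is a singleton, and the following holds. Whenever (1.2) is run with $u=0$, $\theta_n=0$, $\eta_n\to\eta$ and $x_1$ off the third coordinate axis,*
$$\liminf_{n\to\infty}\|x_n-Tx_n\|>s .$$

**Proof.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $0<\eta'<\eta$, $0<\omega<\frac13$ and $k=t-\eta'/2$, so that $|k|<1$. Define $Z>0$ by
$$\omega^2Z^2\big(1+t-\eta'+2\kappa k^2\omega^2\big)=2\kappa\rho^2 .$$
Put $\psi=\psi(z)=\min\{1,Z/|z|\}$, with $\psi(0)=1$, and
$$f(z)=\big(i(1-t)\omega\psi-k\omega^2\psi^2\big)z .$$
The mapping $f$ is bounded and Lipschitz, and
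$$\kappa|f(z)|^2-\langle f(z),z\rangle=\tfrac12\omega^2\psi^2|z|^2\big(1+t-\eta'+2\kappa k^2\omega^2\psi^2\big)\le\kappa\rho^2 .$$
Take $T_1$ from Lemma 5.1, and let $T_2(v,h)=(v/(1+it\omega),\,\delta)$. Then $T_2$ is firmly nonexpansive and $F(T_2)=\{(0,\delta)\}$.

For $x=(v,h)$ and $z=v/(1+it\omega)$, we have
$$x-Tx=(\zeta v,\,h-t\delta),\qquad\zeta=\zeta(z)=\frac{i\omega(t+(1-t)\psi)-k\omega^2\psi^2}{1+it\omega}.$$
It follows that
$$|\zeta|\le2\omega,\qquad|\zeta v|\ge\omega\min\{|z|,Z\}.\tag{5.5}$$
In particular, $F(T)=\{(0,t\delta)\}$.

In the variable $z$, the iteration reads $z_{n+1}=(1-\alpha_n-\eta_n\zeta(z_n))z_n$. Since $\eta_n\le1-\alpha_n$, we have
$$|z_{n+1}|\ge(1-\alpha_n)(1-2\omega)|z_n|>0 .$$
On the disc $|z|\le Z$ the number $\zeta$ is constant, and
$$|1-\eta\zeta|^2=\frac{(1+\eta k\omega^2)^2+(t-\eta)^2\omega^2}{1+t^2\omega^2}\ge1+\frac{\eta(\eta-\eta')\omega^2}{1+t^2\omega^2}>1 .$$
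Hence there is $\lambda>1$ such that, for all large $n$, we have $|z_{n+1}|\ge\lambda|z_n|$ if $|z_n|\le Z$, and $|z_{n+1}|\ge(1-3\omega)Z$ otherwise. So $|z_n|\ge(1-3\omega)Z$ eventually, and (5.5) gives
$$\liminf_n\|x_n-Tx_n\|\ge(1-3\omega)\,\omega Z .$$
As $\omega\downarrow0$ and $\eta'\uparrow\eta$, the right side tends to $\Delta(\eta)$. □

## 6. Conclusion

For an $\alpha$-strongly quasi-nonexpansive mapping composed with a firmly nonexpansive one, with fixed point sets at distance $\delta$, the dimension-free worst-case residual is $\delta/(1+\alpha)$. Every larger tolerance is reached by a strongly convergent method that evaluates each mapping once per iteration. A smaller tolerance may be unattainable in infinite dimensions and exponentially expensive in finite dimensions. When $\delta>0$, the fixed-anchor recursion (1.2) with $\eta_n\to\eta\in(0,1)$ can stay strictly above the threshold, already in $\mathbb R^3$. For a prescribed Lipschitz constant of $T_1$, we have determined the worst-case minimal displacement only up to an absolute factor, and its exact value remains open.
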